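# Uniform Density Estimation in Locally Regular Harris Recurrent Time Series: Exact Range, Exact Error, and Optimality for Reversible Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines on which expanding sets, and for which bandwidths, the kernel estimator of the invariant density of a Harris recurrent Markov chain on $\mathbb R^d$ is uniformly consistent in probability. Error is measured relative to the kernel-smoothed density. We assume that neighborhoods of the size of the bandwidth are uniformly small sets on which the density varies by a bounded factor. Consistency then holds if and only if $\Gamma_n^2/a_n\to0$. Here $a_n$ is the expected number of visits to a fixed small set, and $\Gamma_n$ is the expected supremum of an explicit Gaussian process. Whenever consistency holds, the normalized maximal error has asymptotically the law of that supremum. If the chain is also reversible, the estimator is locally asymptotically minimax with the exact constant, and when the condition fails no estimator is consistent uniformly over a neighborhood of the chain.

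*JEL subject classifications:* C13, C14, C22.

*Keywords:* Gaussian approximation, Harris recurrence, invariant density, local asymptotic minimaxity, null recurrence, uniform consistency.

## 1 Introduction

We study the kernel estimator of the invariant density of a recurrent Markov chain, and ask over how large a set it is uniformly accurate. The question matters because this estimator is the denominator of kernel regression estimators, and a null recurrent series spends most of its time outside any fixed compact set. For stationary mixing data, Hansen (2008) gives uniform rates on expanding sets. For independent data, Giné, Koltchinskii and Zinn (2004) give necessary and sufficient conditions for weighted uniform rates.

For null recurrent chains, the pointwise theory is due to Karlsen and Tjøstheim (2001). Our starting point is Gao, Kanaya, Li and Tjøstheim (2013), who propose uniform rates for $\beta$-null recurrent chains on $|x|\le n^{1-\beta}L(n)$, with $L$ slowly varying. That range is too wide in general (Remark 4.1). Wang and Chan (2014) give order bounds for kernel sums of Harris chains and obtain the range $o(\sqrt n)$ for a random walk. Duffy (2017) treats partial sums of linear processes on random domains, using convergence to local time. For a general chain, these works leave three questions open. Which feature of the chain fixes the range? How large is the error? Could another estimator do better?

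We answer these questions through one number, the expected supremum $\Gamma_n$ of the Gaussian process that has the long-run covariance of the estimator. Let $N_n$ count the visits to a fixed small set, let $a_n=\mathsf EN_n$, and let $D_n$ be the maximal error relative to the smoothed density. Under the local conditions of Section 3, we prove the following.

1. $D_n\to0$ in probability if and only if $\Gamma_n^2/a_n\to0$.
2. On this whole range, $\sqrt{N_n}D_n$ has the law of the Gaussian supremum, up to an error of smaller order than $\Gamma_n$.
3. For every reversible chain, this error is locally asymptotically minimax, constant included. Outside the range, no estimator is locally uniformly consistent.

The first two results need no reversibility, mixing, regular variation of return times or scaling limit. They cover positive recurrent chains, $\beta$-null recurrent chains and the planar random walk alike.

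The closest probabilistic result is that of Ding, Lee and Peres (2012). They show that a Gaussian supremum determines, up to constants, the time a finite reversible chain needs to occupy its states in roughly the right proportions. Their proof uses an isomorphism theorem that requires reversibility. Without symmetry, Eisenbaum and Kaspi (2007) associate a similar Gaussian process with local times and obtain a sufficient condition for continuity, and Lehec (2014) bounds cover times by chaining. For a fixed functional, Chen (2000) gives limit laws for Harris chains, and Greenwood and Wefelmeyer (1995) prove efficiency in the ergodic case. Our functionals change with $n$ and need not have a weak limit.

The proofs adapt several known devices: independent lists of transitions from each state (Billingsley, 1961), interpolation through a smooth maximum (Chernozhukov, Chetverikov and Kato, 2013), nested sums of exponentials (Ruelle, 1987), a resampling identity for covariances (Chatterjee, 2008), and the generator form of Stein's method (Barbour, 1990).

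Section 2 recalls the Markov theory we need. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. Appendix A develops estimates for the split chain, and Appendix B contains the remaining proofs.

## 2 Some basic results for Markov chains

Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on $\mathbb R^d$ with kernel $P$, invariant measure $\pi$ and a fixed initial law. A set $B$ is *$q$-small* if $P(z,\cdot)\ge q\nu$ for all $z\in B$ and some probability measure $\nu$. We take $q\le1/2$. Fix a half-open dyadic cube $B_o$ that is $q$-small, with measure $\nu_o$, and has $\pi(B_o)>0$. Scale $\pi$ so that $\pi(B_o)=1$, and write
$$S_n(g)=\sum_{t=0}^ng(X_t),\qquad f_o=1_{B_o},\qquad N_n=S_n(f_o),\qquad a_n=\mathsf EN_n .$$
For a $\beta$-null recurrent chain, $a_n$ is $n^\beta$ times a slowly varying function.

In the split chain of Nummelin (1984), each visit to $B_o$ is a regeneration with probability $q$, and the next state is then drawn from $\nu_o$. Let $\tau_0<\tau_1<\cdots$ be the regeneration times. The blocks of the path on $(\tau_{k-1},\tau_k]$ are i.i.d., and their sums $Z_k(g)$ have mean $\pi g/q$.

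Call $g$ a *charge* if it is bounded, vanishes outside a finite union of small sets, and has $\pi g=0$. Its *potential* $u_g(z)=\mathsf E_zS_{\tau_0}(g)$ is bounded (Nummelin, 1984, Chapter 5), and satisfies $u_g-Pu_g=g$ and $\nu_ou_g=0$. The long-run variance of $g$ is
$$\sigma^2(g)=\pi(g^2+2gPu_g)=q\,\mathsf EZ_1(g)^2=\int \mathsf{Var}_z\,u_g(X_1)\,\pi(dz). \tag{2.1}$$
These identities are checked in Appendix A. We write $\sigma(g,g')$ for the associated symmetric bilinear form.

**Example 2.1.** Let $X_t$ be a random walk in dimension $d=1$ or $2$. Suppose its increments have mean zero, finite variance, and a bounded, continuous, positive density. Then $\pi$ is Lebesgue measure when $B_o=[0,1)^d$, and all unit cubes are $q$-small for one $q$. By the local limit theorem, $a_n\asymp\sqrt n$ for $d=1$ and $a_n\asymp\log n$ for $d=2$.

**Example 2.2.** Let $X_t=m(X_{t-1})+\varepsilon_t$ be Harris recurrent. Suppose $m$ has uniformly bounded oscillation on unit cubes, and the innovation density $f$ has a Lipschitz logarithm. Then unit cubes are uniformly small, and the invariant density $\int f(\cdot-m(z))\pi(dz)$ has a Lipschitz logarithm. This covers the threshold model of Gao et al. (2013) with Laplace or logistic innovations.

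## 3 Main results

Let $|\cdot|$ be the maximum norm, $h=h_n$ a bandwidth, and $A=A_n$ the set of interest. Put $\mathcal N_x=\{z:|z-x|\le8h\}$.

**Assumption 1.** The measure $\pi$ has a Lebesgue density $p$. There are constants $q$ and $H$ such that, for all large $n$ and all $x\in A_n$, the set $\mathcal N_x$ is $q$-small and
$$0<\sup_{\mathcal N_x}p\le H\inf_{\mathcal N_x}p<\infty .$$

**Assumption 2.** The kernel $K$ is a Lipschitz probability density that vanishes outside $(-1,1)^d$, and $h\to0$. The set $A_n$ contains the origin and is a finite union of closed cubes of side $4h$, which may overlap.

With $K_h=h^{-d}K(\cdot/h)$, define
$$\hat p_n(x)=\frac1{N_n}\sum_{t=0}^nK_h(X_t-x),\qquad p_h(x)=\int K_h(z-x)p(z)\,dz,\qquad D_n=\sup_{x\in A_n}\Big|\frac{\hat p_n(x)}{p_h(x)}-1\Big|.$$
We set $\hat p_n=0$ if $N_n=0$. This is the feasible estimator in Remark 4.1(ii) of Gao et al. (2013).

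**Remark 3.1.** Assumption 1 holds in both examples, for arbitrary $A_n$. It lets $p$ tend to zero or infinity in the tails. Its small-set part is a version, at the scale of the bandwidth, of the uniform minorization used in the proofs of Gao et al. (2013). The bias $p_h/p-1$ is deterministic. If it tends to zero uniformly on $A_n$, then Theorem 3.1 also holds with $p$ in place of $p_h$.

Put $f_x=K_h(\cdot-x)/p_h(x)$ and $g_x=f_x-f_o$, so that $\hat p_n(x)/p_h(x)-1=S_n(g_x)/N_n$. Let $G_n$ be the continuous centered Gaussian process on $A_n$ with covariance $\sigma(g_x,g_y)$. With $\|\cdot\|$ the supremum over $A_n$, define
$$\Gamma_n=\mathsf E\|G_n\|.$$

**Theorem 3.1.** *Let Assumptions 1–2 hold. Then $D_n\to0$ in probability if and only if*
$$\Gamma_n^2/a_n\to0. \tag{3.1}$$

**Theorem 3.2.** *Let Assumptions 1–2 and (3.1) hold. For every bounded Lipschitz function $\varphi$,*
$$\mathsf E\varphi\big(\sqrt{N_n}\,D_n/\Gamma_n\big)-\mathsf E\varphi\big(\|G_n\|/\Gamma_n\big)\to0. \tag{3.2}$$
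*Both $\sqrt{a_n}D_n/\Gamma_n$ and its reciprocal are $O_P(1)$. If also $\sup_{x\in A_n}\sigma(g_x)=o(\Gamma_n)$, then $\sqrt{N_n}D_n/\Gamma_n\to1$ in probability.*

**Remark 3.2.** (i) Together, the theorems show that uniform consistency by itself implies the Gaussian approximation (3.2).

(ii) Let $b(x)$ be the probability that a block visits $\mathcal N_x$, and let $|A_n|$ denote volume. Bound (B.7) below, Gaussian concentration and a union bound give
$$\Gamma_n^2\le C\log(2+|A_n|/h^d)\big/\inf_{A_n}b .$$
This gives a simple sufficient condition for (3.1). The logarithm is needed for the planar random walk, but not for the long-range part of the error of the walk on the line.

We now turn to arbitrary estimators. The chain is *reversible* if $\pi(dz)P(z,dy)$ is symmetric, as it is for a symmetric random walk. Let $\mathcal P(\epsilon)$ consist of the reversible Harris recurrent kernels $P'$ whose invariant measure, scaled so that $\pi'(B_o)=1$, satisfies
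$$e^{-\epsilon}P\le P'\le e^\epsilon P,\qquad e^{-\epsilon}\pi\le\pi'\le e^\epsilon\pi .$$
All these chains have the same initial law, and primes mark quantities computed under $P'$. For an estimator $\tilde p$ based on $X_0,\dots,X_n$, put $D(\tilde p,P')=\|\tilde p/p_h'-1\|$.

**Theorem 3.3.** *Let Assumptions 1–2 hold, let $P$ be reversible, and let $B_o\subset A_n$.*

*(i) Suppose that (3.1) holds, $\epsilon_n\to0$ and $\epsilon_n\sqrt{a_n}/\Gamma_n\to\infty$. For every bounded, nondecreasing, Lipschitz $\psi\ge0$,*
$$\inf_{\tilde p}\sup_{P'\in\mathcal P(\epsilon_n)}\mathsf E'\psi\big(\sqrt{N_n}\,D(\tilde p,P')/\Gamma_n\big)=\mathsf E\psi\big(\|G_n\|/\Gamma_n\big)+o(1).$$
*The kernel estimator $\hat p_n$ attains the right-hand side.*

*(ii) Suppose that (3.1) fails, and fix any $\epsilon>0$. Then no sequence of estimators has $D(\tilde p_n,P')\to0$ in probability uniformly over $P'\in\mathcal P(\epsilon)$.*

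**Remark 3.3.** The lower bounds hold at each reversible chain, and the estimator is allowed to know $P$. The neighborhood in (i) need only be slightly larger than the error itself. It imposes no smoothness beyond what $P$ has at the resolution $\epsilon_n$, so the theorem does not rule out gains from parametric or smoothness restrictions.

## 4 Applications in density and regression estimation

**Theorem 4.1.** *Consider Example 2.1 under Assumption 2, with $A_n=[-T_n,T_n]^d$ and $T_n\ge2$. Then*
$$\Gamma_n^2\asymp T_n+\frac{\log(T_n/h)}h\quad(d=1),\qquad \Gamma_n^2\asymp\log^2T_n+\frac{\log(T_n/h)}{h^2}\quad(d=2).$$
*For $d=1$, uniform consistency holds if and only if $T_n=o(\sqrt n)$ and $\sqrt n\,h/\log n\to\infty$. For $d=2$, it holds if and only if $\log T_n=o(\sqrt{\log n})$ and $h^2\log n/\log(T_n/h)\to\infty$.*

**Remark 4.1.** Theorem 4.1 of Gao et al. (2013), in the working-paper version cited here, asserts the stochastic rate $\{\log n/(\sqrt nh)\}^{1/2}$ for a random walk with $T_n=\sqrt n$. The estimator is inconsistent on that range. The obstruction at $\sqrt n$ was already noted by Wang and Chan (2014, Remark 2.3) and by Duffy (2017).

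Theorems 3.2 and 4.1 show more. For polynomially small $h$ within the range of consistency, the asserted rate holds exactly when $T_nh=O(\log n)$. The step that fails in the earlier proof is Lemma B.2 there. A walk started at $x$ spends an expected time of order $|x|$ near $x$ before it regenerates, so this time is not uniformly bounded.

Next, let $Y_t=m(X_t)+e_t$, and let $\hat m_n$ be the Nadaraya–Watson estimator with kernel $K_h$.

**Theorem 4.2.** *Let Assumptions 1–2 and (3.1) hold. Let the $e_t$ be independent, centered, uniformly sub-Gaussian and independent of the chain. With $\delta_n=\inf_{A_n}p$,*
$$\|\hat m_n-m\|\le\sup_{x\in A_n,\,|z-x|\le h}|m(z)-m(x)|+O_P\left(\sqrt{\frac{\log(2+|A_n|/h^d)}{a_nh^d\delta_n}}\right).$$

Thus the long-range part of $\Gamma_n$ does not enter the regression rate. For regression, we claim only that (3.1) is sufficient.

## 5 Conclusions

Under local regularity, the ratio $\Gamma_n^2/a_n$ decides whether the kernel density estimator of a Harris chain is uniformly consistent, and the corresponding Gaussian supremum describes its error. For reversible chains, these are limits of the estimation problem itself. Theorem 3.3 remains open for nonreversible chains. We have not treated almost sure convergence, or the estimation of the law of $\|G_n\|$ that confidence bands would require.

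## Appendix A: Useful results in Markov theory

Throughout the appendices $n$ is large, and we often drop it from the notation. Unless indicated otherwise, $c$ and $C$ depend only on $d,K,q,H$ and on any fixed test function. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\pi$.

For a charge $g$ with potential $u$, the process
$$S_{t-1}(g)+u(X_t)-u(X_0) \tag{A.1}$$
is a martingale for the filtration generated by $X_0,\dots,X_t$ and the regenerations before $t$. Each $\tau_k+1$ is a stopping time.

To verify (2.1), start from $\nu_o$ and put $Z=S_{\tau_0}(g)$. Expanding the square gives $q\mathsf EZ^2=\pi(g^2+2gPu)$. At time $\tau_0+1$ the martingale has second moment $\mathsf EZ^2$, because $u(X_0)=\mathsf E(Z|X_0)$ and $X_{\tau_0+1}\sim\nu_o$ is independent of the block. Its expected quadratic variation is $q^{-1}\int\mathsf{Var}_z\,u(X_1)\,d\pi$. This proves (2.1).

Optional stopping also gives a converse. If $v$ is bounded and $v-Pv$ vanishes outside a finite union of small sets, then $v-Pv$ is a charge with potential $v-\nu_ov$.

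Define $w(g)=\sup u_g-\inf u_g$ and $\mathcal E(g)=\pi(gu_g)$. Then
$$2\mathcal E(g)=\sigma^2(g)+\|g\|_2^2\le\|g\|_1w(g),\qquad\|g\|_\infty\le w(g). \tag{A.2}$$

**Lemma A.1.** *Let $R_n=\max\{k:\tau_k-\tau_0\le n\}$ and $m_n=1+\mathsf ER_n$. Then $\Pr(R_n>Mm_n)\le1/M$ and $\Pr(R_n<k)\le2k/m_n$. Also $m_n\sim qa_n$, and $qN_n/R_n\to1$ in probability. Replacing one block by an independent copy changes $R_n$ by at most $2$ in $L^1$.*

*Proof.* The first bound is Markov's inequality. For the second, truncate the block lengths at $n+1$, which leaves $R_n$ unchanged. By Wald's identity the truncated mean is at most $2(n+1)/m_n$, and Markov's inequality applies to the sum of $k$ truncated lengths.

The number of regenerations in $[0,n]$ has mean $qa_n$. It lies between $(R_n-\tau_0)_+$ and $R_n+1$, and $\tau_0$ is finite and independent of $R_n$. Hence $m_n\sim qa_n$. The numbers of visits to $B_o$ in successive blocks are i.i.d. geometric with mean $1/q$, so $qN_n/R_n\to1$.

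Finally, let $R^-$ be the count when the chosen block is given length zero. It dominates both the old and the new count. It exceeds by at most one the count with that block deleted, which has the law of $R_n$. Thus $\mathsf E(R^--R_n)\le1$, and the last claim follows. ∎

**Lemma A.2.** *All small sets below are $q$-small and have positive measure.*

*(a) If a charge satisfies $g\le\alpha1_B$, where $\alpha\ge0$ and $B$ is small with measure $\nu$, then $\sup u_g\le\nu u_g+\alpha/q$. In particular, $w(g)\le2\|g\|_\infty/q$ if $g$ is supported in one small set.*

*(b) If $f,f'$ are bounded probability densities with respect to $\pi$, each supported in a small set, then*
$$w(f-f')\le C\{\sigma^2(f-f')+\|f\|_\infty+\|f'\|_\infty\}.$$

*(c) If $g$ is a sum of charges with disjoint supports, each contained in a small set, then $\|g\|_2\le3q^{-1/2}\sigma(g)$.*

*Proof.* (a) Put $v=u_g-\nu u_g-\alpha/q$ and $Q=P-q1_B\otimes\nu$. Then $v\le Qv$. Hence $v\le Q^kv\le\|v\|_\infty Q^k1$, which tends to zero by Harris recurrence.

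(b) For bounded $u$, the minorization and Jensen's inequality give
$$q\{Pu(z)-\nu u\}^2\le\mathsf{Var}_z\,u(X_1),\qquad z\in B. \tag{A.3}$$
Let $g=f-f'$ and $u=u_g$, and let $\nu,\nu'$ be the two small measures. Applying (a) to $\pm g$ gives
$$w(g)\le\nu u-\nu'u+(\|f\|_\infty+\|f'\|_\infty)/q .$$
By (A.3) and (2.1), $|\pi(fPu)-\nu u|\le\sigma(g)\sqrt{\|f\|_\infty/q}$, and likewise for $f'$. Also $\pi(gPu)\le\sigma^2(g)/2$. These bounds prove (b).

(c) Each summand has integral zero, so we may subtract a constant from $Pu_g$ on its support. Then (A.3) gives $|\pi(gPu_g)|\le\|g\|_2\sigma(g)/\sqrt q$. Therefore $\|g\|_2^2\le\sigma^2(g)+2\|g\|_2\sigma(g)/\sqrt q$, which implies the claim. ∎

**Splitting at many cells.** The *window* at $x$ is $\{z:|z-x|<h\}$. The *cells* $B_i$, $i\in V$, are $B_o$ and the dyadic cubes outside $B_o$, of side in $(h/2,h]$, that meet the window at some $x\in A$. They are disjoint, have positive measure, and are $q$-small with measures $\nu_i$. Write $\mathbb U$ for their union and $f_i=1_{B_i}/\pi(B_i)$.

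At each visit to $B_i$, declare a regeneration of type $i$ with probability $q$, and then draw the next state from $\nu_i$. The regenerations of type $o$ are the $\tau_k$. A *segment* $\xi$ is the path after one regeneration, of type $\xi^-$, up to and including the next, of type $\xi^+$. Given $\xi^-$, a segment is independent of the past.

Let $\mathsf m$ be $q$ times the expected counting measure of the segments in a block. If $r_g(\xi)$ is the sum of $g$ along $\xi$, then
$$\mathsf m(r_g)=\pi g,\qquad \mathsf m(\xi^-=i)=\mathsf m(\xi^+=i)=\mu_i:=q\pi(B_i).$$
For a function $\zeta$ on $V$, put $\nabla\zeta(\xi)=\zeta(\xi^+)-\zeta(\xi^-)$ and $\mathcal L\zeta(i)=\mathsf m(\nabla\zeta;\xi^-=i)$. The generator $\mathcal L$ is irreducible and preserves counting measure. Thus $-\mathcal L\zeta_j=1_j-1_o$ has a solution $\zeta_j$, and by the maximum principle $\zeta_j$ is largest at $j$.

For a charge $g$ supported in $\mathbb U$, put $U_g(i)=\nu_iu_g$ and $v_g=r_g+\nabla U_g$.

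**Lemma A.3.** *The function $v_g$ has mean zero given $\xi^-$, and $\mathsf m(v_g^2)=\sigma^2(g)$. For integers $k\ge2$,*
$$\mathsf m|v_g|^k\le k!\,C\mathcal E(g)\{Cw(g)\}^{k-2},\qquad \mathsf m|\nabla\zeta_i-\nabla\zeta_j|^k\le2\{Cw(f_i-f_j)\}^{k-1}.$$

*Proof.* Optional stopping in (A.1) gives the zero mean. The sum of $v_g$ over the segments of a block is $Z_1(g)$, so (2.1) gives the variance.

Let $Q$ send $z\in\mathbb U$ to the next visit to $\mathbb U$, with killing if there is a regeneration at $z$. Then $Q1=1-q$ and $\pi Q\le\pi$ on $\mathbb U$, so the $L^2(\pi)$ norm of $Q$ is at most $\sqrt{1-q}$. Hence $\bar Q=\sum_{s\ge0}Q^s$ has norm at most $2/q$ on $L^2$ and at most $1/q$ on $L^\infty$. Expanding the power over ordered times gives
$$\mathsf m(r_{|g|}^k)\le k!\,\pi(|g|\bar Q|g|)(\|g\|_\infty/q)^{k-2}\le k!\,(2/q)\|g\|_2^2(\|g\|_\infty/q)^{k-2}.$$
It follows that $\mathsf m((\nabla U_g)^2)\le C\mathcal E(g)$. Since $|\nabla U_g|\le w(g)$, the first moment bound follows from (A.2).

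Let $\zeta=\zeta_i-\zeta_j$ with $i\ne j$. Its oscillation is $\varrho=\zeta(i)-\zeta(j)$, and $\mathsf m((\nabla\zeta)^2)=-2\sum\zeta\mathcal L\zeta=2\varrho$. It remains to bound $\varrho$. Each visit to $B_i$ ends the segment with probability $q$, so
$$\mathsf m(r_{f_i};\xi^-=\cdot)=\mathsf m(\xi^-=\cdot,\xi^+=i)/\mu_i=1_i+\mathcal L1_i/\mu_i .$$
With $g=f_i-f_j$, the zero mean of $v_g$ shows that $\zeta=U_g+1_i/\mu_i-1_j/\mu_j$ up to a constant. Both $1/\mu_i$ and $1/\mu_j$ are at most $\|g\|_\infty/q$. Therefore $\varrho\le(1+2/q)w(g)$. ∎

## Appendix B: Proofs of main results

For a pseudometric space $(\mathbb T,\rho)$, let
$$\gamma_2(\rho)=\inf\sup_x\sum_{k\ge0}2^{k/2}\operatorname{diam}Q_k(x).$$
The infimum is over increasing sequences of partitions with one element at level $0$ and at most $2^{2^k}$ at level $k$, and $Q_k(x)$ is the element containing $x$. The majorizing measure theorem (Talagrand, 2005, Theorem 2.1.1) states that a centered Gaussian process with canonical pseudometric $\rho$ has expected supremum comparable to $\gamma_2(\rho)$, with universal constants.

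We also use the following chaining bound. Suppose $\mathbb T$ is finite, $\gamma_2(\rho)\le\gamma$, $Y$ vanishes at one point, and
$$\mathsf Ee^{\lambda(Y_x-Y_y)}\le e^{2s\lambda^2\rho(x,y)^2}\quad\text{for }|\lambda|\le1/\{2\rho(x,y)^2\}.$$
Then
$$\Pr\{\max|Y_x|>Cz(\gamma\sqrt s+\gamma^2)\}\le Ce^{-z},\qquad z\ge1. \tag{B.1}$$
Indeed, choose a point in every partition element. By a union bound, outside an event of probability $Ce^{-z}$, every level-$k$ link of length $\Delta$ is at most $Cz(2^{k/2}\Delta\sqrt s+2^k\Delta^2)$. Now sum over levels and use $\sum2^k\Delta_k^2\le(\sum2^{k/2}\Delta_k)^2$.

**The index set.** Choose a maximal set $\{x_l\}_{l\ge1}\subset A$ that contains the origin and has mutual distances at least $6h$. Order it so that $\alpha_l=1/\pi(\mathcal N_{x_l})$ is nonincreasing. Put $\Lambda^2=\max_l\alpha_l\log(l+1)$. Since $h\to0$, we have $\Lambda\to\infty$. A union bound gives
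$$\mathsf E\max_l|Y_l|\le C\Lambda\quad\text{whenever}\quad\Pr(|Y_l|>Cz\sqrt{\alpha_l})\le Ce^{-z^2}\ \text{ for all }l\text{ and }z\ge1. \tag{B.2}$$

Let $\mathbb T$ be the disjoint union of $A$ and $V$. Assign to each $x\in A$ an index $l(x)$ with $|x-x_{l(x)}|\le6h$. Assign to each cell $i\ne o$ an index $l(i)$ with $B_i\subset\mathcal N_{x_{l(i)}}$. For the root, set $l(o)=0$, $x_0=o$, $\alpha_0=1$ and $G(o)=0$.

Call a family $(\tilde f_x)_{x\in\mathbb T}$ of probability densities with respect to $\pi$ *local* if:

- $\tilde f_o=f_o$;
- every other $\tilde f_x$ is supported in $\mathcal N_{x_{l(x)}}$ and bounded by $C\alpha_{l(x)}$;
- $\|\tilde f_x-\tilde f_y\|_\infty\le C\alpha_l|x-y|/h$ for $x,y\in A$ with $l(x)=l(y)=l$.

By Assumptions 1–2, the family $(f_x)$ is local.

**Lemma B.1.** *We have $\Lambda\le C\Gamma$. There is a pseudometric $\rho$ on $\mathbb T$ with $\gamma_2(\rho)\le C\Gamma$ such that every local family satisfies*
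$$\mathcal E(\tilde f_x-\tilde f_y)\le w(\tilde f_x-\tilde f_y)\le C\rho(x,y)^2 .$$

*Proof.* Choose $x_l'\in A$ with $|x_l'-x_l|=2h$. The charges $f_{x_l}-f_{x_l'}$ have disjoint supports and squared $L^2$ norms at least $\alpha_l$. Apply Lemma A.2(c) to their linear combinations. It shows that the covariance matrix of $(G(x_l)-G(x_l'))_l$ dominates $(q/9)\operatorname{diag}(\alpha_l)$. For independent standard normal $\eta_l$, Jensen's inequality gives
$$2\Gamma\ge c\,\mathsf E\max_l\sqrt{\alpha_l}|\eta_l|\ge c\Lambda .$$

Take further standard normals $\eta_i'$ and Lévy Brownian fields $W_l$ on $\mathbb R^d$, with everything independent of $G$. With $l$ the assigned index, set
$$\tilde G(x)=G(x_l)+\sqrt{\alpha_l}\{\eta_l+W_l((x-x_l)/h)\}\quad(x\in A),\qquad \tilde G(i)=G(x_l)+\sqrt{\alpha_l}\,\eta_i'\quad(i\in V).$$
By (B.2), $\mathsf E\sup|\tilde G|\le C\Gamma$. Its canonical pseudometric $\rho$ therefore has $\gamma_2(\rho)\le C\Gamma$.

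If $x,y\in A$ have the same index $l$, then $\rho(x,y)^2\ge\alpha_l|x-y|/h$, and Lemma A.2(a) gives the bound on $w$. For every other pair of distinct points,
$$\rho(x,y)^2\ge\sigma^2(f_{x_{l(x)}}-f_{x_{l(y)}})+\alpha_{l(x)}+\alpha_{l(y)} .$$
In this case pass from $\tilde f_x$ to $\tilde f_y$ through $f_{x_{l(x)}}$ and $f_{x_{l(y)}}$, and use Lemma A.2(a) and (b). The bound on $\mathcal E$ is (A.2). ∎

For $0<\kappa\le1$, call a finite family $(v_x)$ of functions of segments *$(\kappa,\gamma)$-regular* if one member is zero and, for some pseudometric with $\gamma_2(\rho)\le\gamma$,
$$\mathsf m|v_x-v_y|^k\le\kappa\,k!\,\rho(x,y)^{2k-2},\qquad k\ge2 .$$
For $v=v_x-v_y$ and $|\lambda|\le1/(2\rho^2)$, this implies $\mathsf m(e^{\lambda v}-1-\lambda v)\le2\kappa\lambda^2\rho^2$.

Let $\Pi$ be a Poisson random measure with intensity $ds\,\mathsf m(d\xi)$. Let $I_t(v)$ be the compensated sum of $v$ over its points with $s\le t$. Then (B.1) applies to $I_t(v_x)$ with $s=\kappa t$. Let $W(v)$ be centered Gaussian with covariance $\mathsf m(vv')$.

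**Lemma B.2.** *Let $(v_x)$ be $(1,\gamma)$-regular, and let $\epsilon=\gamma/\sqrt t\le1$. For every 1-Lipschitz $\varphi$,*
$$\big|\mathsf E\varphi(\max|I_t(v_x)|)-\mathsf E\varphi(\sqrt t\max|W(v_x)|)\big|\le C\epsilon^{1/5}\gamma\sqrt t .$$

*Proof.* Adjoin the functions $-v_x$, gluing two copies of the index space at the zero function. This multiplies $\gamma$ by a constant and removes the absolute values. Identify points at distance zero. Put
$$\eta=\epsilon^{1/5},\qquad L=\eta^{-2},\qquad\theta=1/(\eta\sqrt t).$$

*Step 1: truncation.* Choose nearly optimal partitions that end in singletons. Let $\delta(Q)$ be the diameter of $Q$ rounded up to a power of two, with $\delta=0$ for singletons. Then $\sum_k2^{k/2}\delta(Q_k(x))\le C\gamma$.

Represent the whole space by the zero function. A child inherits its parent's representative if $\delta$ is unchanged, and otherwise takes one of its own points. Each $v_x$ is then a sum of links $e$ between successive representatives. A link from a parent $Q$ has length at most $\delta(Q)$. Along a branch, these values at least halve from one nonzero link to the next.

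Replace each link by $e1\{|e|\le L\delta(Q)^2\}$, and call the resulting sums $\bar v_x$. Summing geometric series gives, for $x,y\in Q$,
$$|\bar v_x-\bar v_y|\le CL\delta(Q)^2,\qquad\mathsf m((\bar v_x-\bar v_y)^2)\le C\delta(Q)^2. \tag{B.3}$$
The discarded part of a link has $k$th absolute moment at most
$$\mathsf m|e|^{k+1}/(L\delta^2)\le L^{-1}k!(2\delta)^{2k-2}.$$
By Minkowski's inequality, $(v_x-\bar v_x)$ is $(1/L,C\gamma)$-regular. The distance here is a constant times $\delta$ of the smallest partition element containing both points. By (B.1), truncation changes each of the two maxima by at most $C(\gamma\sqrt{t/L}+\gamma^2)\le C\eta\gamma\sqrt t$ in $L^1$.

*Step 2: a nested smooth maximum.* For a vector $y$, set $\Phi_{\{x\}}(y)=y_x$. For a nonsingleton $Q$ at level $k$, with children $Q'$, set
$$\Phi_Q=\lambda_Q^{-1}\log\sum_{Q'}e^{\lambda_Q\Phi_{Q'}},\qquad\lambda_Q=\theta2^{k/2}/\delta(Q).$$
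The function $\Phi$ at the root satisfies $0\le\Phi(y)-\max y\le C\gamma/\theta$.

The normalized exponentials define a random descent through the tree. In the next display, moments refer to the choice of child, and dots denote derivatives in the direction $\bar v(\xi)$:
$$\dot\Phi_Q=\mathsf E\dot\Phi_{Q'},\qquad\ddot\Phi_Q=\mathsf E\ddot\Phi_{Q'}+\lambda_Q\mathsf{Var}\,\dot\Phi_{Q'}\ge0,$$
$$\dddot\Phi_Q=\mathsf E\dddot\Phi_{Q'}+3\lambda_Q\mathsf{Cov}(\dot\Phi_{Q'},\ddot\Phi_{Q'})+\lambda_Q^2\mathsf E(\dot\Phi_{Q'}-\dot\Phi_Q)^3 .$$
Let $\omega_Q$ be the oscillation of $\bar v(\xi)$ on $Q$. Then $|\dddot\Phi_Q|\le\mathsf E|\dddot\Phi_{Q'}|+3\lambda_Q\omega_Q\ddot\Phi_Q$. By (B.3), the sum of $\lambda_Q\omega_Q$ along any branch is at most $CL\theta\gamma=C\eta^2$. Induction from the leaves gives
$$|\dddot\Phi|\le C\eta^2\ddot\Phi. \tag{B.4}$$

Each $\dot\Phi_Q$ is an average of $\bar v_x(\xi)$ over $x\in Q$, with weights that do not depend on $\xi$. Hence (B.3) also gives, at every $y$,
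$$|\dot\Phi|\le CL\gamma^2,\qquad\mathsf m(\dot\Phi^2)\le C\gamma^2,\qquad\mathsf m(\ddot\Phi)\le C\max_x\sum_k\lambda_{Q_k(x)}\delta(Q_k(x))^2\le C\theta\gamma. \tag{B.5}$$

*Step 3: interpolation.* Smooth $\varphi$ at scale $\gamma/\theta=\eta\gamma\sqrt t$, so that $|\varphi'|\le1$, $|\varphi''|\le C\theta/\gamma$ and $|\varphi'''|\le C(\theta/\gamma)^2$. Put $F=\varphi\circ\Phi$.

On the line segment from $y$ to $y+\bar v(\xi)$, (B.4) gives $\ddot\Phi\le C\ddot\Phi(y)$. It follows that $\dot\Phi^2\le2\dot\Phi(y)^2+CL\gamma^2\ddot\Phi(y)$ there. By the chain rule, on this line segment,
$$|\dddot F|\le C\eta^2\{(\theta/\gamma)\dot\Phi(y)^2+\ddot\Phi(y)\}.$$
The derivative in $s$ of $\mathsf EF(I_s(\bar v)+\sqrt{t-s}\,W(\bar v))$ is the expected $\mathsf m$-integral of the second-order Taylor remainder of $F$. By (B.5), it is at most $C\eta^2\theta\gamma$ in absolute value. Integration over $[0,t]$ gives $C\eta\gamma\sqrt t$. The truncation and smoothing errors have the same order. ∎

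**Poisson clocks.** The points of $\Pi$ generate the segments of the chain as follows. Give each $i\in V$ a clock $\ell_i$, started at zero. In state $J=i$, only clock $i$ runs. When it reaches a point $(s,\xi)$ with $\xi^-=i$, the segment $\xi$ is emitted and the state becomes $\xi^+$. Put
$$\mathcal M(v)=\sum_{\text{emitted}}v(\xi)-\sum_i\ell_i\,\mathsf m(v;\xi^-=i).$$
This is a martingale in the running time, and
$$\exp\Big\{\lambda\mathcal M(v)-\sum_i\ell_i\,\mathsf m(e^{\lambda v}-1-\lambda v;\xi^-=i)\Big\}$$
is a supermartingale. If $J_0$ is the initial state, the definition of $\zeta_j$ gives
$$\mathcal M(\nabla\zeta_j)=\zeta_j(J)-\zeta_j(J_0)+\ell_j-\ell_o. \tag{B.6}$$
Write $\mathcal M_t$ for the value when $\ell_o$ reaches $t$.

**Lemma B.3.** *Let $(\nabla\zeta_j)$ be $(1,\gamma)$-regular and let $(v_x)$ be $(\kappa,\gamma)$-regular.*

*(a) For any $J_0$, the $L^4$ norm of $\max|\mathcal M_t(v_x)|$ is at most $C(\gamma\sqrt{\kappa t}+\gamma^2)$.*

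*(b) Let $J_0=o$ and $\epsilon=\gamma/\sqrt t\le1$. If $\varphi$ is 1-Lipschitz and bounded by one, then*
$$\big|\mathsf E\varphi\big(\max|\mathcal M_t(v_x)|/(\gamma\sqrt t)\big)-\mathsf E\varphi\big(\max|W(v_x)|/\gamma\big)\big|\le C\epsilon^{1/5}.$$

*Proof.* (a) Fix $z\ge1$ and put $s=C_1z^2(t+\gamma^2)$. Stop when $\ell_o$ reaches $t$ or any clock reaches $s$. By the supermartingale, (B.1) applies to both stopped families, with parameters $s$ and $\kappa s$.

If clock $j$ reaches $s$ first, then $J=j$, and (B.6) is at least $s-t$ because $\zeta_j$ is largest at $j$. For large $C_1$, (B.1) bounds the probability of this event by $Ce^{-z}$. Hence
$$\Pr\{\max|\mathcal M_t(v_x)|>Cz^2(\gamma\sqrt{\kappa t}+\gamma^2)\}\le Ce^{-z},$$
and (a) follows by integration.

(b) Now $\mathcal M_t(\nabla\zeta_j)=\ell_j-t$. By (a), all clocks are within $\sqrt\epsilon\,t$ of $t$, except with probability $C\epsilon^2$. Put $t'=(1+\sqrt\epsilon)t$.

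By the strong Markov property, the points of $\Pi$ not yet reached by their clocks are Poisson with the original intensity, given the history. On the good event, $I_{t'}-\mathcal M_t$ is therefore conditionally a compensated Poisson sum with intensity at most $2\sqrt\epsilon\,t\,\mathsf m$. By (B.1), its maximum has conditional mean at most $C\epsilon^{1/4}\gamma\sqrt t$. The same bound holds for $I_{t'}-I_t$. Now apply Lemma B.2. ∎

By Lemmas A.3 and B.1, $(\nabla\zeta_j)$ is $(1,C\Gamma)$-regular. When $\ell_o$ reaches $t$, the emitted path ends at $\tau_\Theta$, where $\Theta$ is Poisson with mean $qt$ and independent of the chain.

**Lemma B.4.** *Let $(k_x)$ be a finite family of charges supported in $\mathbb U$, one of them zero. Suppose that*
$$w(k_x-k_y)\le C\rho_1(x,y)^2,\qquad\mathcal E(k_x-k_y)\le C\kappa\rho_1(x,y)^2,\qquad\gamma_2(\rho_1)\le C\Gamma .$$
*For any initial law and any integer $m\ge0$, the $L^4$ norm of $\max_{t\le\tau_m}\max_x|S_t(k_x)|$ is at most $C(\Gamma\sqrt{\kappa m}+\Gamma^2)$.*

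*Proof.* All the $k_x$ and their potentials are bounded by $C\Gamma^2$. The path up to the first regeneration of any type thus contributes at most $C\Gamma^2$ times a geometric variable.

After that regeneration, run the clocks until $\ell_o=(m+1)/q$. The sum of $k_x$ along the emitted path differs from $\mathcal M(v_{k_x})$ by at most $C\Gamma^2$. Lemmas A.3 and B.3(a) give the required bound for $\max_x|S_{\tau_\Theta}(k_x)|$.

Doob's inequality for the vector of martingales (A.1) extends the bound to the maximum over $t\le\tau_\Theta$. Finally, the event $\Theta\ge m$ has probability at least $1/2$ and is independent of the chain. ∎

The constants do not depend on the size of the family. By continuity, these results apply to the supremum over all $g_x$, $x\in A$.

**Proof of Theorem 3.2.** Write $m=m_n$, so that $\Gamma^2=o(m)$. Regard $S_t=S_t(g_\cdot)$ and $Z_k=Z_k(g_\cdot)$ as functions on $A$.

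*Step 1: short stretches.* Lemma B.4 gives $\|S_{\tau_0}\|=O_P(\Gamma^2)=o_P(\Gamma\sqrt m)$. Divide the first $Mm$ blocks into groups of $\lceil\delta m\rceil$. By the fourth-moment bound, the probability that $S_t$ moves by more than $\eta\Gamma\sqrt m$ within some group has upper limit at most $CM\delta/\eta^4$. This covers incomplete blocks. Since $\delta$ is arbitrary and the blocks are i.i.d., it also gives
$$m\Pr(\|Z_1\|>\eta\Gamma\sqrt m)\to0\quad\text{for every }\eta>0 .$$

*Step 2: a fixed number of blocks.* For $k\sim cm$ with $c>0$, put $Y_k=\|Z_1+\dots+Z_k\|/(\Gamma\sqrt{k/q})$. Apply Lemma B.3(b) with $t=k/q$. The process $W(v_{g_x})$ has the law of $G$, and $\Theta-k=O_P(\sqrt k)$. With Step 1, this gives
$$\mathsf E\varphi(Y_k)-\mathsf E\varphi(\|G\|/\Gamma)\to0 .$$

*Step 3: asymptotic independence from the number of blocks.* Let $\Psi=\psi(R_n/m)$, with $\psi$ bounded and Lipschitz. Take an independent copy of every block. Let $\Psi^i$ be $\Psi$ with only block $i$ replaced, and let $F_i$ be $\varphi(Y_k)$ with blocks $1,\dots,i$ replaced. Telescoping, and then exchanging block $i$ with its copy, gives
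$$\mathsf{Cov}(\Psi,\varphi(Y_k))=\sum_{i\le k}\mathsf E\Psi(F_{i-1}-F_i)=\frac12\sum_{i\le k}\mathsf E(\Psi-\Psi^i)(F_{i-1}-F_i).$$
By Lemma A.1, $\mathsf E|\Psi-\Psi^i|\le C/m$. Also $|F_{i-1}-F_i|\le C_c\eta$, unless one of the two versions of $Z_i$ has norm above $\eta\Gamma\sqrt m$. By Step 1, the covariance is at most $C_c\eta+o(1)$ in absolute value. It therefore tends to zero.

*Step 4: conclusion.* Choose finitely many Lipschitz functions $\psi_j\ge0$ with supports of length at most $\delta$ in $[1/(2M),2M]$. Let their sum be at most one, and equal to one on $[1/M,M]$. Choose $k_j\sim c_jm$ with $c_j$ in the support of $\psi_j$.

Time $n$ lies in a block whose index is within $\tau_0+1$ of $R_n$. By Lemma A.1 and Step 1,
$$\mathsf E\varphi(\sqrt{N_n}D_n/\Gamma)-\sum_j\mathsf E\psi_j(R_n/m)\varphi(Y_{k_j})$$
vanishes on letting $n\to\infty$, then $\delta\to0$, then $M\to\infty$. Steps 2 and 3 now give (3.2).

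Let $s=\sup_x\sigma(g_x)$. The Gaussian Poincaré inequality gives $\mathsf{Var}\|G\|\le s^2$, which proves the last assertion of the theorem. For $\eta\le1/2$ we also have $\Pr(\|G\|\le\eta\Gamma)\le4\sqrt\eta$. To see this, use a single coordinate if $s\ge\sqrt\eta\,\Gamma$, and Chebyshev's inequality otherwise. With Lemma A.1, this proves the two $O_P(1)$ statements. ∎

This proof of (3.2) applies along subsequences. It also applies to chains that vary with $n$, provided the constants are uniform, $\Lambda\to\infty$, $\tau_0$ is tight and $\Gamma^2=o(m_n)$.

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 3.2. For necessity, write $\Gamma(E)=\mathsf E\sup_E|G|$ for $E\subset A$.

*Step 1: a local bound.* We show that, for $x\in A$,
$$\Gamma(\{y\in A:|y-x|\le6h\})^2\le C/b(x). \tag{B.7}$$
Put $\alpha=1/\pi(\mathcal N_x)$. Since $b(x)\le\pi(\mathcal N_x)/q$, we have $\alpha\le C/b(x)$.

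The function $u(z)=\mathsf E_zS_{\tau_0}(f_x)$ is nonnegative and equals $u_{g_x}+1/q$. If $\nu$ is the small measure of $\mathcal N_x$, then $u\ge Pu-1\ge q\nu u-1$ on $\mathcal N_x$. Stopping a block at its first visit to this set gives
$$1/q=\mathsf EZ_1(f_x)\ge b(x)(q\nu u-1).$$
Lemma A.2(a) now gives $w(g_x)\le\sup u\le C/b(x)$, and so $\sigma^2(g_x)\le C/b(x)$. On the set in (B.7), the increments of $G$ have variance at most $C\alpha|y-y'|/h$. Dudley's entropy bound completes the proof of (B.7).

*Step 2: every neighborhood must be visited often.* Assume that $D_n\to0$ in probability. We claim that $a_n\inf_Ab\to\infty$. Otherwise $m_nb(x)$ is bounded along a subsequence, for some points $x=x(n)\in A$.

Choose $x'\in A$ with $|x'-x|=2h$, and put $f=f_x+f_{x'}$ and $k=\lceil8m_n/q\rceil$. The event that blocks $1,\dots,k$ avoid $\mathcal N_x$ has probability bounded away from zero. On this event, the sum of $f(X_t)$ over $\tau_0<t\le n$ vanishes unless $\tau_k<n$, and in that case $N_n\ge k$.

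This sum is at most the sum over the blocks after $\tau_k$, taken until their total length first exceeds $n$. That dominating sum is independent of the event, and by Wald's identity it has mean $2m_n/q$. With conditional probability at least $1/2$, the sum over $\tau_0<t\le n$ is therefore at most $N_n/2$.

The law of $(X_0,\dots,X_{\tau_0})$ does not depend on $n$. Since $h\to0$, the probability that this finite path visits both of the disjoint windows at $x$ and $x'$ tends to zero. Hence $D_n\ge1/2$ with probability bounded away from zero. This contradiction proves the claim.

*Step 3: choosing a subset.* Suppose that $\Gamma_n^2\ge ca_n$ along a subsequence. By Steps 1 and 2, we can choose $\delta_n\to0$ so slowly that $D_n/\delta_n\to0$ in probability, and $\Gamma(Q)\le\delta_n\sqrt{a_n}$ for every cube $Q$ making up $A_n$.

Begin with a cube containing the origin, and add cubes one at a time. Since $\Gamma(\cdot)$ is subadditive, we reach a set $A'\subset A_n$ with
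$$\delta_n\sqrt{a_n}\le\Gamma(A')\le2\delta_n\sqrt{a_n}.$$
Theorem 3.2 applies to $A'$ and gives $\delta_n/D_n=O_P(1)$. This contradicts the choice of $\delta_n$. ∎

**Stability of reversible chains.** For reversible $P$, let $\mathsf F(dz,dy)=\pi(dz)P(z,dy)$ and
$$\mathcal D(u,v)=\tfrac12\int\{u(y)-u(z)\}\{v(y)-v(z)\}\,d\mathsf F,\qquad\mathcal D(v)=\mathcal D(v,v).$$
By (2.1) and (A.2), $\mathcal D(u_g)=\mathcal E(g)$. More generally, for bounded $v$ with $\mathcal D(v)<\infty$,
$$\mathcal D(u_g,v)=\pi(gv). \tag{B.8}$$

For integrable $v$, this follows from symmetry and Fubini's theorem. For general $v$, use the integrable functions $\chi_\lambda(z)=\mathsf E_z\lambda^{\tau_0}$, which increase to one as $\lambda\uparrow1$. They satisfy $(I-P)\chi_\lambda\le qf_o(1-\lambda\nu_o\chi_\lambda)$, so $\mathcal D(\chi_\lambda)\to0$. Hence $\mathcal D(v-v\chi_\lambda)\to0$, and (B.8) follows. In particular, $\mathcal E(g,g')=\pi(g'u_g)$ is symmetric, and
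$$\sigma(g,g')=\pi\{g'(u_g+Pu_g)\}. \tag{B.9}$$

For small $\epsilon$, every $P'\in\mathcal P(\epsilon)$ satisfies Assumption 1 with constants $q/2$ and $2H$. We use the same cells and the same points $x_l$ for $P'$. A local family $\tilde f_x$ gives a local family $\tilde f_x'=\tilde f_x/\pi'\tilde f_x$ for $P'$. Let $u_x$ be the $P$-potential of $\tilde f_x-f_o$, and let $u_x'$ be the $P'$-potential of $\tilde f_x'-f_o$. Put $\rho_1=\rho+\rho'$.

**Lemma B.5.** *For small $\epsilon$, the following hold uniformly over $P'\in\mathcal P(\epsilon)$.*

*(a) $\mathcal D'(u_x'-u_y'-u_x+u_y)\le C\epsilon\rho_1(x,y)^2$.*

*(b) There is a coupling with $\mathsf E\|G-G'\|\le C\sqrt\epsilon\,\Gamma$. Also $\gamma_2(\rho_1)\le C\Gamma$.*

*(c) $m_n'\asymp m_n$.*

*Proof.* (a) Put $u=u_x-u_y$, $u'=u_x'-u_y'$ and $v=u'-u$. Let $g$ and $g'$ be the corresponding charges. By (B.8),
$$\mathcal D'(v)=\{\pi'(g'v)-\pi(gv)\}+\{\mathcal D(u,v)-\mathcal D'(u,v)\}.$$
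The measure $g'\pi'-g\pi$ has mass zero and total variation at most $C\epsilon$. The first term is therefore at most $C\epsilon\{w(g)+w'(g')\}$. The second is at most $C\epsilon\sqrt{\mathcal D(u)\mathcal D(v)}$, which obeys the same bound by (A.2). Now use Lemma B.1.

(b) Take $\tilde f_x=f_x$. By (2.1), we can realize $G(x)$ and $G'(x)$ as integrals against one white noise on $L^2(\mathsf F)$, with integrands
$$u_x(y)-Pu_x(z)\qquad\text{and}\qquad(d\mathsf F'/d\mathsf F)^{1/2}\{u_x'(y)-P'u_x'(z)\}.$$
We have $|(P'-P)u(z)|^2\le C\epsilon^2\mathsf{Var}_z\,u(X_1)$. With (a), this shows that the increments of $G-G'$ have standard deviation at most $C\sqrt\epsilon\rho_1$. Since $\gamma_2(\rho_1)\le C(\Gamma+\Gamma')$, we get $\mathsf E\|G-G'\|\le C\sqrt\epsilon(\Gamma+\Gamma')$. For small $\epsilon$ this forces $\Gamma'\le2\Gamma$, and (b) follows.

(c) With $\lambda=1-1/n$, self-adjointness gives
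$$\sum_{k\ge0}\lambda^k\pi(f_oP^kf_o)=\sup_{0\le v\in L^2(\pi)}\{2\pi(f_ov)-(1-\lambda)\pi(v^2)-\lambda\mathcal D(v)\}.$$
The right-hand side changes by a bounded factor when $P$ is replaced by $P'$. The left-hand side is comparable to $m_n$. For the lower bound, a chain started in $B_o$ regenerates at once with probability $q$. For the upper bound, any time interval of length $n$ contains at most $m_n$ regenerations on average. ∎

**Proof of Theorem 3.3.** Write $a=a_n$, $N=N_n$ and $\epsilon=\epsilon_n$.

*Step 1: the upper bound.* Take any sequence $P_n'\in\mathcal P(\epsilon_n)$. On every fixed horizon, its law converges in total variation to that of the original chain. The time of the $k$th visit to $B_o$ is thus tight for each $k$, and so is $\tau_0$. Lemma B.5 and the proof of Theorem 3.2 show that $\hat p_n$ attains the stated risk uniformly. They also show that
$$\Omega=\{a/M\le N\le Ma\}$$
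has probability close to one for large $M$ and $n$, uniformly over $\mathcal P(\epsilon)$.

For the lower bound we may shrink the neighborhood, so assume $\epsilon^2=o(\Gamma/\sqrt a)$. Fix $M$, then a small $\delta>0$, and then a small $\eta>0$.

*Step 2: the alternatives.* Consider the dyadic cubes of side in $(\eta h/2,\eta h]$ that meet a window. Let $\mathcal G$ be the finite-dimensional space of charges that are constant on each of these cubes and vanish elsewhere. Let $\bar f_x$ be obtained by averaging $f_x$ with respect to $\pi$ on each cube. Together with the $f_i$, these functions form a local family. Since $B_o\subset A$, the charge $\bar g_x=\bar f_x-f_o$ lies in $\mathcal G$.

Put $d_x=f_x-\bar f_x$ and $d_o=0$. Then $\|d_x\|_\infty\le C\eta\alpha_{l(x)}$. By (A.2) and Lemma A.2(a), a charge $k$ supported in $\mathcal N_{x_l}$ has $\sigma^2(k)\le C\|k\|_\infty^2/\alpha_l$. The two lower bounds on $\rho$ in the proof of Lemma B.1 therefore give
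$$\sigma^2(d_x-d_y)\le C\eta\rho(x,y)^2. \tag{B.10}$$

For $g\in\mathcal G$, define $\phi$ by $e^{\phi(z)}=\mathsf E_ze^{u_g(X_T)}$, where $T\ge0$ is the first entrance time of $\mathbb U$. Set
$$P_g(z,dy)=\frac{e^{\phi(y)}P(z,dy)}{Pe^\phi(z)}.$$
This kernel is reversible for $\pi_g\propto e^\phi(Pe^\phi)\pi$. Outside $\mathbb U$ we have $Pe^\phi=e^\phi$, so the new chain enters $\mathbb U$ with probability $e^{-\phi(z)}\mathsf E_ze^{\phi(X_T)}=1$. Each of the finitely many cells is small and leads to $B_o$. Hence $P_g$ is Harris recurrent.

If $\|u_g\|_\infty\le\epsilon/4$, then $P_g\in\mathcal P(\epsilon)$. Since $u_g$ is harmonic outside $\mathbb U$, we also have $\phi=u_g+O(\epsilon^2)$. By (B.9), uniformly in $x$,
$$\pi_gf_x=1+\sigma(g,g_x)+O(\epsilon^2),\qquad\pi_g\bar f_x=1+\sigma(g,\bar g_x)+O(\epsilon^2). \tag{B.11}$$

*Step 3: the prior.* First let $g$ have the Gaussian density proportional to $\exp\{-\delta a\,\mathcal E(g)/2\}$ on $\mathcal G$. We claim that
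$$\mathsf E\|u_g\|_\infty\le C_\eta\Gamma/\sqrt{\delta a}=o(\epsilon). \tag{B.12}$$
Stopping at the first regeneration of any type gives $\|u_g\|_\infty\le\max_i|\nu_iu_g|+\|g\|_\infty/q$. Moreover,
$$\nu_iu_g=\mathcal E(g,f_i-f_o)+\{\nu_iu_g-\pi(f_iu_g)\}-\{\nu_ou_g-\pi(f_ou_g)\}.$$
By Lemma B.1, the first term has expected maximum at most $C\Gamma/\sqrt{\delta a}$.

By (A.2) and (A.3), each expression in braces is a linear functional of $g$ whose norm relative to $\mathcal E^{1/2}$ is at most $C\sqrt{\alpha_l}$, where $l$ is the index of its cell. The value of $g$ on a fine cube in $\mathcal N_{x_l}$ has norm at most $C_\eta\sqrt{\alpha_l}$. There are at most $C_\eta$ such functionals for each $l$. Now (B.2) and $\Lambda\le C\Gamma$ prove (B.12).

Our prior is this Gaussian density multiplied by $(1-4\|u_g\|_\infty/\epsilon)_+$ and renormalized. By (B.12), the normalizing constant tends to one. The prior density is Lipschitz, and it is supported on parameters with $P_g\in\mathcal P(\epsilon)$.

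Choose a finite set $A^*\subset A$ with $\Gamma(A^*)\ge(1-1/n)\Gamma$. All maxima below are over $A^*$. Let $\partial_x$ denote differentiation in the direction $\bar g_x$.

The Gaussian factor has logarithmic derivative $-\delta a\,\mathcal E(g,\bar g_x)$. By Lemma B.1, its expected maximum is at most $C\Gamma\sqrt{\delta a}$, with $C$ independent of $\eta$. The cutoff has derivative at most $C\Gamma^2/\epsilon=o(\Gamma\sqrt a)$. Hence, under the prior,
$$\mathsf E\max_x|\partial_x\log(\text{prior density})|\le\{C\sqrt\delta+o(1)\}\Gamma\sqrt a. \tag{B.13}$$

*Step 4: the score.* Fix $g$ in the support of the prior and put $P'=P_g$. Use the notation of Lemma B.5 for the family $\bar f_x$. The function $\hat u_x=\partial_x\phi$ equals $u_x$ on $\mathbb U$ and is its $P'$-harmonic extension elsewhere. The derivative of the log likelihood is
$$\sum_{t<n}\{\hat u_x(X_{t+1})-P'\hat u_x(X_t)\}=S_n(\bar f_x'-f_o)-S_n(k_x)+O(\Gamma^2),$$
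where $k_x=(I-P')(u_x'-\hat u_x)$ is a charge for $P'$ supported in $\mathbb U$.

Take increments between two indices and drop the subscripts. Then $w'(k)\le C\rho_1^2$. Since $\hat u=u$ on the support of $k$, (B.8) gives
$$\mathcal D'(u'-\hat u)=\pi'\{k(u'-u)\}=\mathcal D'(u'-\hat u,u'-u).$$
By the Cauchy–Schwarz inequality and Lemma B.5(a), $\mathcal E'(k)\le C\epsilon\rho_1^2$. On $\Omega$ we have $n\le\tau_{\lceil Ma\rceil}$. Lemma B.4 therefore gives, uniformly in $g$,
$$\mathsf E'1_\Omega\max_x|S_n(k_x)|=o(\Gamma\sqrt a),\qquad\mathsf E'1_\Omega\max_x|S_n(\bar f_x'-f_o)|=O(\Gamma\sqrt a).$$

On $\Omega$, define
$$Y_x=\sqrt N\,\sigma(g,\bar g_x)-S_n(\bar g_x)/\sqrt N,\qquad\Delta_x=Y_x+N^{-1/2}\partial_x\log(\text{posterior density}).$$
By (B.11),
$$(\pi'\bar f_x)\,S_n(\bar f_x'-f_o)=-\sqrt NY_x+O(N\epsilon^2),$$
and $\pi'\bar f_x=1+O(\epsilon)$. Combining these estimates with (B.13) gives, under the joint law of the parameter and the data,
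$$\mathsf E1_\Omega\max_x|\Delta_x|\le\{C\sqrt{M\delta}+o(1)\}\Gamma. \tag{B.14}$$

*Step 5: the posterior.* Let $\bar G$ be centered Gaussian with covariance $\Sigma_{xy}=\sigma(\bar g_x,\bar g_y)$. Fix data in $\Omega$, and write $\mathsf E_*$ for posterior expectation. We have $\partial_xY_y=\sqrt N\Sigma_{xy}$. The posterior density is Lipschitz with compact support, so integration by parts gives, for smooth $F$,
$$\mathsf E_*\Big\{\sum_{x,y}\Sigma_{xy}F_{xy}(Y)-\sum_xY_xF_x(Y)\Big\}=-\mathsf E_*\sum_x\Delta_xF_x(Y).$$
Here the subscripts on $F$ denote partial derivatives.

Let $\varphi$ be smooth and 1-Lipschitz for the maximum norm. Apply the identity to
$$F^{(s)}(y)=\mathsf E\varphi\big(e^{-s}y+\sqrt{1-e^{-2s}}\,\bar G\big).$$
Its left-hand side becomes the derivative in $s$ of $\mathsf E_*F^{(s)}(Y)$, and $\sum_x|F_x^{(s)}|\le e^{-s}$. Integrating over $s\ge0$ gives
$$|\mathsf E_*\varphi(Y)-\mathsf E\varphi(\bar G)|\le\mathsf E_*\max_x|\Delta_x|. \tag{B.15}$$
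By approximation, (B.15) holds for every 1-Lipschitz $\varphi$.

For any estimator $\tilde p$, the vector
$$t_x=\sqrt N\{\tilde p(x)/p_h(x)-1\}-S_n(\bar g_x)/\sqrt N$$
depends only on the data. Since $p_h'(x)/p_h(x)=\pi_gf_x$, (B.11) gives, on $\Omega$,
$$\sqrt N\,D(\tilde p,P_g)\ge e^{-\epsilon}\max_x|t_x-Y_x|-\sqrt{Ma}\,\max_x|\sigma(g,d_x)|-o(\Gamma).$$
By (B.10), the middle term has mean at most $C\Gamma\sqrt{M\eta/\delta}$. Also by (B.10), $G$ and $\bar G$ can be coupled with expected maximal difference at most $C\sqrt\eta\,\Gamma$.

Anderson's inequality states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Thus $\max_x|t_x-\bar G_x|$ is stochastically larger than $\max_x|\bar G_x|$. With (B.14) and (B.15), the Bayes risk of $\tilde p$ is at least
$$\Pr(\Omega)\,\mathsf E\psi(\|G\|/\Gamma)-C\big(\sqrt{M\delta}+\sqrt{M\eta/\delta}+\sqrt\eta\big)-o(1).$$
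The maximal risk is at least the Bayes risk. Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$, and finally $M\to\infty$. This proves (i).

*Step 6: proof of (ii).* Suppose that $\Gamma_n^2\ge ca_n$ along a subsequence, and that $\tilde p_n$ is uniformly consistent over $\mathcal P(\epsilon)$ for a fixed $\epsilon$. Choose $\delta_n\to0$ such that $D(\tilde p_n,P')\le\delta_n^2$ with probability tending to one, uniformly in $P'$.

The sequence $a_k$ tends to infinity in steps of at most one. We can therefore choose $n'\ge n$ with $a_{n'}\sim\Gamma_n^2/\delta_n^2$. Regard $\tilde p_n$ as an estimator based on the path up to time $n'$, keeping the set $A_n$ and the bandwidth $h_n$.

Part (i) applies along this sequence, with radius $\sqrt{\delta_n}$ and $\psi=\min(\cdot,1)$. It bounds the maximal risk away from zero. However, $\sqrt{N_{n'}}D(\tilde p_n,P')/\Gamma_n=O_P(\delta_n)$ uniformly over that neighborhood, so the maximal risk tends to zero. This is a contradiction. ∎

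**Proof of Theorem 4.1.** Constants here may depend on the law of the increments, whose characteristic function we denote by $\varphi$. Let $g$ be a charge with bounded support and Fourier transform $\hat g$. Then
$$\sum_{k<j}\pi(gP^kg)=\pi(gu_g)-\pi(gP^ju_g).$$
The last term tends to zero by Orey's theorem, which says that the laws of an aperiodic Harris chain from any two initial distributions merge in total variation. Abel summation and Parseval's identity give
$$\sigma^2(g)=c_d\int|\hat g(\omega)|^2\frac{1-|\varphi(\omega)|^2}{|1-\varphi(\omega)|^2}\,d\omega\asymp\int|\hat g(\omega)|^2(1+|\omega|^{-2})\,d\omega .$$
The passage to the limit is dominated by a multiple of the integrable function $|\hat g|^2/(1-\operatorname{Re}\varphi)$.

For $g=f_x-f_y$ we have $|\hat g(\omega)|=|\hat K(h\omega)|\,|1-e^{i\omega\cdot(x-y)}|$. Put $r=|x-y|$. For $r\ge2h$, splitting the integral at frequencies of order $1/r$ and $1/h$ gives
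$$\sigma^2(f_x-f_y)\asymp h^{-1}+r\quad(d=1),\qquad\sigma^2(f_x-f_y)\asymp h^{-2}+\log(1+r)\quad(d=2).$$
For $r\le2h$ the variance is at most $Ch^{-d}r/h$. At the origin, $\sigma^2(g_0)\le Ch^{-d}$.

Dudley's entropy bound gives the upper bounds on $\Gamma_n$. Sudakov's inequality on a grid of mesh $2h$ gives $\Gamma_n^2\ge ch^{-d}\log(T_n/h)$. For $d=1$, two points at distance $T_n$ give $\Gamma_n^2\ge cT_n$. For $d=2$, a grid of mesh $\sqrt{T_n}$ gives $\Gamma_n^2\ge c\log^2T_n$.

The consistency statements follow from Theorem 3.1. For $d=1$ and $T_n\le\sqrt n$, the conditions $\sqrt nh/\log(T_n/h)\to\infty$ and $\sqrt nh/\log n\to\infty$ are equivalent, as one sees by treating $h\ge n^{-1/4}$ and $h<n^{-1/4}$ separately. ∎

**Proof of Theorem 4.2.** By Theorem 3.1 we may assume $D_n\le1/2$, so that $N_n/2\le S_n(f_x)\le3N_n/2$ on $A$. Given the chain, the process $\sum_tf_x(X_t)e_t$ is sub-Gaussian. Its variance proxies are constant multiples of
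$$S_n(f_x^2)\le CN_n\alpha_{l(x)},\qquad S_n((f_x-f_y)^2)\le3N_n\|f_x-f_y\|_\infty .$$
Apply Dudley's bound on each set $\{x:l(x)=l\}$, and then (B.2). The supremum of the process has conditional mean at most $C\sqrt{N_n}\Lambda$. The stochastic error of $\hat m_n$ is therefore $O_P(\Lambda/\sqrt{a_n})$.

There are at most $C|A|/h^d$ points $x_l$, and $\alpha_l\le C/(h^d\delta_n)$. This gives the stated stochastic term. Since the weights are nonnegative, the remaining error is at most the stated modulus of continuity of $m$. ∎
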